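\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title[Exactly solvable Toeplitz and Hankel ensembles]{Exactly solvable Toeplitz and Hankel ensembles with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

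\begin{document}

\begin{abstract}
We prove Weyl integration formulas for two families of structured matrices. The first consists of pencils $(A,B)$ with $B>0$, where both matrices are Hermitian Toeplitz, real Hankel, self-adjoint Toeplitz-plus-Hankel, or block Hankel with self-adjoint $d\times d$ blocks. The second consists of infinite complex block Hankel matrices of finite rank. In both, the spectrum is one row of a uniformly distributed interlacing array. This gives exactly solvable ensembles with dependent entries, whose limiting spectral distributions and bulk local limits we determine.

The local limit is semi-Poisson for $d=1$, and for $d=2$ it is obtained from a Poisson process by coin tossing. For complex blocks it is determinantal, with symbol $1/(1+(t/\kappa)^{2d})$, and tends to the sine process as $d\to\infty$. Its repulsion exponents and compressibility equal those predicted by Bogomolny and Giraud for Toeplitz and Toeplitz-plus-Hankel matrices. The limit theorem for pencils needs $B$ to be random with a specified law and does not cover $B=I$. For every fixed $B$ and nondegenerate Gaussian $A$ in the first family, we prove the repulsion exponents at each fixed matrix size.
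\end{abstract}

\maketitle

\section{\large\textbf{Introduction and main results}}

Let $A$ and $B$ be $N\times N$ Hermitian matrices with $B>0$. The \textit{eigenvalues of the pencil} $(A,B)$ are the eigenvalues $\lambda_1\le\cdots\le\lambda_N$ of $B^{-1}A$. For $B=I$ they are the ordinary eigenvalues of $A$. We call $N^{-1}\sum_i\delta_{\lambda_i}$ the \textit{empirical spectral distribution} (ESD), and its weak limit the \textit{limiting spectral distribution} (LSD).

Bryc, Dembo and Jiang \cite{BDJ} showed that Toeplitz and Hankel matrices with independent entries have LSDs; the Toeplitz case is also due to Hammond and Miller \cite{HM}. Bose and Sen \cite{BS} treated some dependent entries, and Maurya \cite{Maurya} computed the limiting moments when the entries are moving sums. These works use the moment method, which does not reach the scale of individual eigenvalues.

On that scale, Bogomolny \cite{Bog} and Bogomolny and Giraud \cite{BG} observed statistics that lie between the Poisson and the Wigner--Dyson ones. Normalize the mean spacing to one, and let $P_k(s)$ be the density of the distance between two eigenvalues with $k$ others between them. The \textit{repulsion exponent} $\gamma_k$ is defined by $P_k(s)\sim cs^{\gamma_k}$ as $s\to0$. The \textit{compressibility} $\chi$ is defined by requiring the number of eigenvalues in an interval of length $s$ to have variance $\sim\chi s$ as $s\to\infty$. From heuristics and simulations, \cite{BG} predicts the following values.
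\begin{center}
\begin{tabular}{l|c|c}
& $\gamma_k$ & $\chi$\\ \hline
Hermitian Toeplitz; even or odd part of real symmetric Toeplitz & $2k+1$ & $1/2$\\
Real symmetric Toeplitz-plus-Hankel & $3k+1$ & $1/3$\\
Hermitian Toeplitz-plus-Hankel & $4k+2$ & $1/4$
\end{tabular}
\end{center}
The first line is that of the \textit{semi-Poisson process}, which consists of every second point of a Poisson process. For the other two lines, \cite{BG} proposes approximate spacing laws.

For the classical ensembles, exact local laws come from the next formula. Throughout, $\F=\R$ if $\beta=1$, $\F=\C$ if $\beta=2$, and $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

\begin{result}\label{res:weyl}
\textbf{(Weyl; see Chapter 1 of \cite{For})} The ordered eigenvalues carry Lebesgue measure on self-adjoint matrices over $\F$ to $c\,\Delta(\lambda)^\beta\,d\lambda$.
\end{result}

Our aim is to find formulas of this kind for Toeplitz and Hankel structures, and to derive exact local laws from them. Dependence among the entries is what makes this possible. We first define the matrices. Fix a block size $d\ge1$ and put
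\[
p=\beta(d-1)+2 .
\]

\noindent\textbf{Block Hankel pencils:} Let $n\ge2$ and $N=nd$. Let $\cH$ be the real vector space of matrices $A=(A_{i+j})_{0\le i,j<n}$ whose blocks are self-adjoint $d\times d$ matrices over $\F$. Put
\[
A'=(A_{i+j}+A_{i+j+2})_{0\le i,j<n-1}.
\]
We view $A$ as a form on the space $\cP_n$ of $\F^d$-valued polynomials of degree less than $n$. To remove the freedom of changing the basis of $\F^d$, fix a nonzero scalar polynomial $q$ over $\F$ of degree less than $n$. Let $B_*$ be the form $(u,v)\mapsto B(qu,qv)$ on $\F^d$, and let
\[
\cB=\{B\in\cH: B>0,\ B_*=I_d\}.
\]
We write $dA$ and $dB$ for Lebesgue measure on $\cH$ and on $\cB$.

\noindent\textbf{Toeplitz and Toeplitz-plus-Hankel pencils:} A fixed change of basis does not alter the eigenvalues of a pencil. By Lemma \ref{lem:classes}, such a change identifies each class in the table with a space $\cH$. The three lines correspond to $d=1$, to $(\beta,d)=(1,2)$ and to $(\beta,d)=(2,2)$, so that $p=2,3,4$. For Hermitian Toeplitz matrices, $A'$ becomes the leading principal submatrix of order $n-1$, and $\cB$ may be taken to be the set of positive definite Toeplitz matrices with unit diagonal.

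\noindent\textbf{Hankel matrices of finite rank:} For any $N\ge1$, let $\cM_N$ be the set of infinite matrices $H=(h_{i+j})_{i,j\ge0}$ of rank $N$, where $h_k\in\C^{d\times d}$ and $\sum_k\Tr h_kh_k^*<\infty$. It is a manifold in the Hilbert space of such sequences $(h_k)$, and $\vol$ denotes its surface measure. Put $H'=(h_{i+j+1})_{i,j\ge0}$. For this family we always take $\beta=2$.

\begin{definition}\label{def:array}
Let $\cR$ be the path $\{0,\ldots,d\}$ if $\beta=1$, and the cycle $\Z/2d\Z$ if $\beta=2$. It has $p$ elements. Let $|r|$ be the distance from $r$ to $0$. An \textit{array} $x$ has one row $x^{(r)}$ for each $r\in\cR$. The conditions below are imposed on all neighbours $r,r'$ with $|r'|=|r|+1$.

\noindent(i) $\cC$ is the set of arrays in which row $r$ has $N-|r|$ entries and
\[
x^{(r)}_1<x^{(r')}_1<x^{(r)}_2<\cdots<x^{(r)}_{N-|r|}.
\]
(ii) $\cC^+$ is the set of arrays in which each row has $N$ entries and
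\[
0<x^{(r')}_1<x^{(r)}_1<\cdots<x^{(r')}_N<x^{(r)}_N.
\]
\end{definition}

Our first two theorems are the integration formulas. In both, $f$ is any nonnegative Borel function, and $c\in(0,\infty)$ does not depend on $f$.

\begin{theorem}\label{thm:pencil}
Let $\lambda$ and $\mu$ be the ordered eigenvalues of the pencils $(A,B)$ and $(A',B')$. Then
\[
\int_{\cH\times\cB}f(\lambda,\mu)\,\frac{dA\,dB}{(\det B\,\det B')^{p}}
=c\int_{\cC}f(x^{(0)},x^{(d)})\,dx .
\]
\end{theorem}

\begin{theorem}\label{thm:hankel}
Let $\lambda$ and $\mu$ be the squares of the $N$ largest singular values of $H$ and $H'$, in increasing order. Then
\[
\int_{\cM_N}f(\lambda,\mu)\,d\vol=c\int_{\cC^+}f(x^{(0)},x^{(d)})\,dx .
\]
\end{theorem}

For example, for Hermitian Toeplitz pencils the factor $\Delta(\lambda)^\beta$ of Result \ref{res:weyl} is replaced by $\prod_i(\lambda_{i+1}-\lambda_i)$. The two formulas lead to the following ensembles.

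\noindent\textbf{Ensemble (P):} Let $g$ be a continuous, strictly positive, unimodal probability density on $\R$ with $\int g|\log g|<\infty$. The pair $(A,B)\in\cH\times\cB$ has density proportional to
\[
(\det B\,\det B')^{-p}\prod_{i=1}^N g(\lambda_i)^p .
\]
If $g$ is the standard normal density, then given $B$ the matrix $A$ has density proportional to $\exp(-\frac p2\Tr(B^{-1}A)^2)$. Its entries are thus centred Gaussian variables whose covariance is set by $B$.

\noindent\textbf{Ensemble (H):} The matrix $H\in\cM_N$ has density proportional to $\exp(-2d\,\Tr HH^*)$ with respect to $\vol$. Here $\lambda$ is as in Theorem \ref{thm:hankel}, and we put $g(x)=e^{-x}$ on $(0,\infty)$.

Both densities are integrable, by Lemma \ref{lem:compare}. We next describe their common local limit.

\begin{definition}\label{def:limit}
For $\beta=2$, a \textit{state} is a placement of $d$ particles on distinct sites of $\Z/2d\Z$. \textit{Move $r$} takes a particle from site $r$ to an empty site $r+1$. For $\beta=1$, a state is any placement of particles on distinct sites of $\{1,\ldots,d\}$. Moves $1,\ldots,d-1$ are as before, move $0$ fills an empty site $1$, and move $d$ removes a particle from site $d$.

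The states and moves form a strongly connected directed graph. Let $\Lambda$ and $v$ be the Perron eigenvalue and right eigenvector of its adjacency matrix. The \textit{maximal entropy walk} \cite{Parry} follows the edge $\sigma\to\sigma'$ with probability $v(\sigma')/(\Lambda v(\sigma))$. Run the stationary walk, making one move at each point of an independent Poisson process of rate $p$ on $\R$. We write $\Xi_{\beta,d}$ for the point process of times at which move $0$ is made. From now on $P_k$ denotes its spacing densities.
\end{definition}

The following theorem gives the LSD and the local statistics of both ensembles.

\begin{theorem}\label{thm:limit}
Consider ensemble \textup{(P)} or \textup{(H)}, with $\beta,d,g$ fixed and $N\to\infty$. Let $G$ be the distribution function of $g$.

\noindent\textup{(i)} The ESD converges weakly to $g(x)\,dx$ almost surely.

\noindent\textup{(ii)} For each $E$ in the interior of the support of $g$, the point process $\{Ng(E)(\lambda_i-E)\}_i$ converges in law to $\Xi_{\beta,d}$.

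\noindent\textup{(iii)} For $k\ge0$, $\varepsilon>0$ and a bounded Lipschitz function $\phi$, there is $c>0$ such that for large $N$,
\begin{equation}\label{eq:conc}
\PP\Big(\Big|\frac1N\sum_i\phi\big(N[G(\lambda_{i+k+1})-G(\lambda_i)]\big)-\int\phi P_k\Big|>\varepsilon\Big)\le e^{-cN}.
\end{equation}
In ensemble \textup{(P)}, this bound also holds conditionally on $B$, for all $B$ outside a set of probability at most $e^{-cN}$.
\end{theorem}

The next theorem makes the limit explicit. Put
\begin{equation}\label{eq:gamma}
\gamma_k=\sum_{r\in\cR}(k+2-|r|)_+-2 .
\end{equation}
For the three lines of the table, this equals $2k+1$, $3k+1$ and $4k+2$.

\begin{theorem}\label{thm:properties}
\textup{(i)} The process $\Xi_{\beta,d}$ has intensity one, compressibility $1/p$, and repulsion exponents \eqref{eq:gamma}.

\noindent\textup{(ii)} For $d=1$ it is the semi-Poisson process. For $d=2$ it is obtained as follows: cut a Poisson process of rate $p$ into groups of $p$ consecutive points, with uniform phase, and keep the first or the second point of each group according to independent fair coins. In particular, for $d=2$,
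\[
P_0(s)=\begin{cases}\frac98\,s\,(2+6s+3s^2)\,e^{-3s}&\text{if }\beta=1,\\[2pt]
\frac83\,s^2(3+8s+4s^2)\,e^{-4s}&\text{if }\beta=2.\end{cases}
\]
\textup{(iii)} For every $d$, the process $\Xi_{2,d}$ is determinantal with kernel
\[
K_d(x-y)=\frac1{2\pi}\int_\R\frac{e^{it(x-y)}}{1+(t/\kappa)^{2d}}\,dt,
\qquad \kappa=2d\sin\frac{\pi}{2d}.
\]
It converges in law to the sine process as $d\to\infty$.
\end{theorem}

Theorem \ref{thm:pencil} also has a consequence for a fixed $B$, and hence for ordinary eigenvalues.

\begin{theorem}\label{thm:fixed}
Fix $n,\beta,d$, a positive definite $B\in\cH$, and $0\le k\le N-2$. Let $A$ have any nondegenerate Gaussian law on $\cH$. There are $c,C>0$, depending on all these data, such that
\[
c\,s^{\gamma_k+1}\le\PP\big(\min_i(\lambda_{i+k+1}-\lambda_i)\le s\big)\le C\,s^{\gamma_k+1},\qquad 0<s\le1 .
\]
\end{theorem}

\begin{remark}
(i) Each class in the table contains the identity. So Theorem \ref{thm:fixed} proves the predicted exponents, at each fixed size (even for Toeplitz-plus-Hankel and real symmetric Toeplitz matrices), for the ordinary eigenvalues of these matrices with independent Gaussian entries. It applies equally to the even and odd parts of the moving-sum Toeplitz matrices of \cite{Maurya}, when the order is even and the summands are Gaussian.

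\noindent(ii) We do not prove the large-size local limit for matrices with independent entries. The exceptional set in Theorem \ref{thm:limit}(iii) may contain $B=I$, and the constants in Theorem \ref{thm:fixed} depend on $n$. The ordinary eigenvalues of a finite scalar Hankel matrix are not covered, because the identity is in general not Hankel.

\noindent(iii) For $d=1$, Theorem \ref{thm:hankel} can be deduced from the action--angle variables that G\'erard and Grellier \cite{GG} constructed for the cubic Szeg\H{o} equation. Bogomolny, Giraud and Schmit \cite{BGS} used action--angle maps to obtain intermediate statistics for random Lax matrices. These are the closest precedents known to us. For $\beta=2$, our arrays form a bead model \cite{Bou} on a cylinder; its link with exclusion processes and free fermions is known \cite{Gor,Joh}. Related determinantal processes built from splines appear in \cite{BTUA}. Our main contribution is to show that such arrays give the exact spectra of the matrices above.
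\end{remark}

The reason for the integration formulas is simple. A Hermitian matrix is Toeplitz exactly when two particular compressions of it coincide. Each compression contributes a factor $1/(\Delta(\lambda)\Delta(\mu))$, and the two together cancel the factor $\Delta(\lambda)^2\Delta(\mu)^2$ of Result \ref{res:weyl}. Only the interlacing constraints remain.

Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:pencil} and \ref{thm:hankel} are proved in Sections \ref{sec:pencil} and \ref{sec:hankel}, and Theorem \ref{thm:limit} in Section \ref{sec:limit}. Section \ref{sec:properties} contains the proofs of Theorems \ref{thm:properties} and \ref{thm:fixed}.

\section{\large\textbf{Preliminaries}}\label{sec:prelim}

A self-adjoint form $A$ on $\cP_n$ belongs to $\cH$ if and only if
\begin{equation}\label{eq:hankel}
A(zu,v)=A(u,zv)\qquad\text{for all }u,v\in\cP_{n-1}.
\end{equation}
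A direct count gives
\begin{equation}\label{eq:dim}
\dim\cH=(2n-1)dp/2=pN-\sum_{r\in\cR}|r|=\dim\cC .
\end{equation}
The following changes of basis are classical. We include a proof for completeness.

\begin{lemma}\label{lem:classes}
Each of the following spaces is congruent to $\cH$.

\noindent\textup{(i)} Hermitian block Toeplitz matrices with $n\times n$ blocks of size $d$, where $\beta=2$.

\noindent\textup{(ii)} Sums of a self-adjoint Toeplitz matrix over $\F$ and a real Hankel matrix, both of order $2n$, where $d=2$.

\noindent\textup{(iii)} Restrictions of real symmetric Toeplitz matrices of order $2n$ to the vectors that are even (or to those that are odd) under reversal of coordinates, where $d=1$.
\end{lemma}

\begin{proof}
(i) Use the scalar basis $(z-i)^j(z+i)^{n-1-j}$, $0\le j<n$. By \eqref{eq:hankel}, the $(j,l)$ block of $A$ depends only on $l-j$, and the two spaces have the same dimension. The form $A'$ is the restriction of $A$ to $(z+i)\cP_{n-1}$, so it becomes the leading principal submatrix. For $q=(z+i)^{n-1}$, the form $B_*$ is the diagonal block.

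(ii) Let $J$ be the adjacency matrix of the path $\{1,\ldots,2n\}$. The map $\iota(u_1,u_2)=u_1(J)e_n+u_2(J)e_{n+1}$ is an isomorphism from $\cP_n$ to $\F^{2n}$. It maps $\cP_{n-1}$ onto the vectors that vanish at both ends. Hence \eqref{eq:hankel} becomes
\[
X_{i-1,j}+X_{i+1,j}=X_{i,j-1}+X_{i,j+1},\qquad 1<i,j<2n .
\]
Toeplitz and Hankel matrices satisfy this. They have a two-dimensional space in common, so their sums have dimension $(\beta+2)(2n-1)=\dim\cH$.

(iii) The even and odd vectors are $\iota(u,\pm u)$, so by (ii) the restrictions are scalar Hankel forms. For $0<\theta<\pi$, the matrix $(\cos(i-j)\theta)$ restricts to a positive multiple of $u(2\cos\theta)v(2\cos\theta)$. These forms span $\cH$.
\end{proof}

For a smooth map $\Phi$ between Euclidean spaces, $\delta(\Phi(z))\,dz$ denotes the usual measure on the regular zeros of $\Phi$. It is surface measure divided by $\det(D\Phi\,D\Phi^T)^{1/2}$, and it obeys the change of variables rule in both $z$ and $\Phi$. If $z=(z_1,z_2)$, then on the set of zeros at which $D_{z_2}\Phi$ is onto, we may integrate first over $z_2$ and then over $z_1$.

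The next lemma compares two ways of removing a symmetry.

\begin{lemma}\label{lem:slice}
Let a unimodular Lie group $\cG$ act smoothly on a manifold $X$ and preserve a measure $m$ with smooth positive density. For $j=1,2$, let $\pi_j:X\to\cG/K_j$ be smooth and equivariant, with $K_j$ compact. Let $m_j$ be the fibre measure of $m$ over the identity coset. Then $\int f\,dm_1=c\int f\,dm_2$ for all invariant $f\ge0$, with a constant $c\in(0,\infty)$.
\end{lemma}

\begin{proof}
Disintegrate $m$ over the invariant measure on $\cG/K_j$. The fibre measures are the translates of $m_j$. Choose a function $\rho_j\ge0$ of $\pi_j$ with $\int_\cG\rho_j(ax)\,da=1$ for all $x$. Then $\int f\rho_j\,dm=c_j\int f\,dm_j$. By invariance and unimodularity,
\[
\int f\rho_1\,dm=\iint f(x)\rho_1(x)\rho_2(ax)\,dm(x)\,da=\int f\rho_2\,dm .\qedhere
\]
\end{proof}

We write $D_x$ for the diagonal matrix with entries $x$.

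\begin{result}\label{res:rankone}
\textbf{(\cite{Bar}, \cite{FR})} Let $x_1<\cdots<x_m$.

\noindent(i) If $V$ is a Haar distributed complex $m\times(m-1)$ isometry, the eigenvalues $y$ of $V^*D_xV$ have density $c\,\Delta(y)/\Delta(x)$ on $x_1<y_1<\cdots<y_{m-1}<x_m$.

\noindent(ii) The eigenvalues $y$ of $D_x+bb^*$ carry Lebesgue measure on $b\in\C^m$ to $c\,\Delta(y)\Delta(x)^{-1}dy$ on $x_1<y_1<\cdots<x_m<y_m$.

In both cases $c$ depends only on $m$.
\end{result}

We need a version of (i) that keeps track of the isometry. Let $N'=N-d$, and let $\lambda\in\R^N$ and $\mu\in\R^{N'}$ be increasing, with all $N+N'$ entries distinct. On $\C^{N\times N'}$ define
\[
\sigma_{\lambda,\mu}=\delta(V^*V-I)\,\delta(V^*D_\lambda V-D_\mu)\,dV .
\]

\begin{lemma}\label{lem:fibre}
All zeros in the definition of $\sigma_{\lambda,\mu}$ are regular. There is a real analytic map $W(x^{(0)},\ldots,x^{(d)},\theta)$, defined for strictly interlacing rows and $\theta$ in a torus, with the following property. For almost all $(\lambda,\mu)$, the measure $\sigma_{\lambda,\mu}$ is the image under $W$ of
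\[
\frac{c}{\Delta(\lambda)\Delta(\mu)}\,dx^{(1)}\cdots dx^{(d-1)}\,d\theta,
\qquad x^{(0)}=\lambda,\quad x^{(d)}=\mu .
\]
\end{lemma}

\begin{proof}
At a singular zero there are Hermitian $K_1,K_2$, not both zero, with $VK_1+D_\lambda VK_2=0$. Then $K_1=-D_\mu K_2$, so $K_2$ is nonzero and commutes with $D_\mu$. Also $(D_\lambda V-VD_\mu)K_2=0$. An eigenvector of $D_\mu$ in the range of $K_2$ now gives a common entry of $\lambda$ and $\mu$, which is excluded.

Let $V$ be a Haar isometry. Multiply it on the right by a uniformly chosen unitary matrix that diagonalizes $V^*D_\lambda V$ in increasing order, and call the product $\widetilde V$. By the coarea formula and Result \ref{res:weyl}, the law of $\widetilde V$ is
\begin{equation}\label{eq:law}
c\int\sigma_{\lambda,\mu}\,\Delta(\mu)^2\,d\mu .
\end{equation}
We may also generate $\widetilde V=\widetilde V_1\cdots\widetilde V_d$ by $d$ independent steps of corank one, diagonalizing after each. By Result \ref{res:rankone}(i), the successive spectra $x^{(1)},\ldots,x^{(d)}$ have joint density $c\,\Delta(x^{(d)})/\Delta(\lambda)$.

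Consider one step, from $x$ to $y$, and let $w$ be a unit normal to the range. Column $j$ is proportional to $(D_x-y_j)^{-1}w$. Orthogonality of the columns to $w$ gives
\[
|w_i|^2=\prod_j(x_i-y_j)\Big/\prod_{l\ne i}(x_i-x_l).
\]
So the step is a real analytic function of $(x,y)$, multiplied on both sides by diagonal unitary matrices. By invariance these may be taken uniform and independent of the spectra. Let $W$ be the product of the $d$ steps, and compare with \eqref{eq:law}.
\end{proof}

\section{\large\textbf{Eigenvalues of block Hankel pencils}}\label{sec:pencil}

The idea is to treat the two maps in \eqref{eq:hankel} as variables. Let $U=(U_0,U_1)$ be a pair of $N\times N'$ matrices over $\F$. The group $\cG=GL_N(\F)\times GL_{N'}(\F)$ acts by $U_j\mapsto a^{-1}U_jb$. Let $U^\circ$ be the pair of maps $\cP_{n-1}\to\cP_n$ given by $u\mapsto u$ and $u\mapsto zu$. The next lemma is a case of Kronecker's classification of such pairs.

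\begin{lemma}\label{lem:orbit}
The stabilizer of $U^\circ$ is $GL_d(\F)$, acting on the values of polynomials. The complement of the orbit of $U^\circ$ is the zero set of a nonzero real polynomial.
\end{lemma}

\begin{proof}
If $(a,b)$ fixes $U^\circ$, then $a$ preserves $\cP_{n-1}$, agrees there with $b$, and commutes there with multiplication by $z$. Since $\cP_{j-1}=\{u\in\cP_j:zu\in\cP_j\}$, it preserves every $\cP_j$. So it is determined by its action on $\cP_1=\F^d$, which is arbitrary.

Over $\C$ the orbit therefore has dimension $N^2+N'^2-d^2=2NN'$, and it is Zariski open. Two real pairs that are equivalent over $\C$ are equivalent over $\R$. Indeed, their intertwiners form a vector space defined over $\R$, on which $\det a\det b$ does not vanish identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pencil}]
\textbf{Step 1: an invariant measure.} Put $V_1=U_1+iU_0$ and, if $\beta=2$, also $V_2=U_1-iU_0$. The map $U\mapsto(V_j)_{j\le\beta}$ is a real linear isomorphism onto $(\C^{N\times N'})^\beta$. Let $A,B$ and $A',B'$ now be arbitrary self-adjoint matrices over $\F$, of orders $N$ and $N'$, with $B,B'>0$. Let $X$ be the set defined by the complex Hermitian equations
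\begin{equation}\label{eq:X}
V_j^*AV_j=A',\qquad V_j^*BV_j=B'\qquad(j\le\beta).
\end{equation}
On $X$ define
\[
m=\frac{dA\,dB\,dA'\,dB'\,dU}{(\det B\det B')^{p}}\prod_{j\le\beta}\delta(V_j^*AV_j-A')\,\delta(V_j^*BV_j-B').
\]
Extend the action of $\cG$ by $A\mapsto a^*Aa$ and $A'\mapsto b^*A'b$, and likewise for $B,B'$.

Congruence by $a$ has Jacobian $|\det a|^{\beta(N-1)+2}$ on self-adjoint matrices of order $N$. Hence the Lebesgue measures and delta functions together acquire $|\det a|$ to the power
\[
2(\beta(N-1)+2)-2\beta N'=2p,
\]
and $|\det b|$ to the power
\[
2(\beta(N'-1)+2)+2\beta N-4\beta N'=2p .
\]
The denominator cancels both factors, so $m$ is invariant.

Let $X_1\subset X$ be the set where $U$ lies in the orbit of $U^\circ$. Let $X_2\subset X$ be the set where the $N+N'$ eigenvalues $\lambda,\mu$ of $(A,B)$ and $(A',B')$ are all distinct. Both sets are open and invariant.

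\textbf{Step 2: fixing $U$.} After an invertible linear change with constant coefficients, the equations for $A$ in \eqref{eq:X} read
\[
U_1^*AU_0-U_0^*AU_1=0,\qquad A'=U_0^*AU_0+U_1^*AU_1 .
\]
For $U=U^\circ$ they say that $A\in\cH$ and that $A'$ is the matrix defined in the introduction. The self-adjoint matrices of order $N$ exceed the skew-adjoint matrices of order $N'$ in dimension by exactly $\dim\cH$. So the first linear map is onto. The same holds for $B$.

On $X_1$ we may therefore integrate with $U$ fixed. Over $U^\circ$ we get a constant times $(\det B\det B')^{-p}$ times Lebesgue measure on $\{(A,B)\in\cH^2:B>0\}$. By Lemma \ref{lem:orbit}, each orbit in $X_1$ meets the slice
\[
\Sigma_1=\{U=U^\circ,\ B_*=I_d\}.
\]
A group element moves a point of $\Sigma_1$ into $\Sigma_1$ if and only if it lies in the unitary group $K_1$ of $\F^d$. Thus $\Sigma_1$ is a fibre of an equivariant map $X_1\to\cG/K_1$. Its fibre measure is a multiple of the measure on the left side of the theorem.

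We claim that $m(X_1\setminus X_2)=0$. Coincidence of eigenvalues is an algebraic condition on $(A,B)\in\cH^2$, so one example without coincidences suffices. For $d=1$, take distinct reals $t_1,\ldots,t_n$ and
\[
B(u,v)=\sum_j\overline{u(t_j)}v(t_j),\qquad A(u,v)=\sum_jt_j\overline{u(t_j)}v(t_j).
\]
The eigenvalues are the $t_j$, and the eigenvectors are the Lagrange polynomials. None of these lies in the complex hyperplane $\{u(-i)=0\}$, on which the pencil restricts to $(A',B')$. So $\mu$ strictly interlaces $\lambda$. For general $d$, take a direct sum of such examples with nodes in disjoint intervals.

\textbf{Step 3: fixing $B$ and $B'$.} The map to $(B,B')$ is equivariant, and $\cG$ acts transitively on its range with compact stabilizer. Let $\Sigma_2$ be its fibre $\{B=I,\ B'=I\}$ in $X_2$. By Lemma \ref{lem:fibre}, on $X_2$ we may integrate first over $U$. Diagonalize $A$ and $A'$ over $\F$ and use Result \ref{res:weyl}. On invariant functions, the fibre measure of $\Sigma_2$ then acts as
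\[
c\,\Delta(\lambda)^\beta\Delta(\mu)^\beta\,d\lambda\,d\mu\prod_{j\le\beta}\sigma_{\lambda,\mu}(dV_j).
\]
By Lemma \ref{lem:fibre}, all the Vandermonde factors cancel. The $\beta$ chains of rows from $\lambda$ to $\mu$ together form an array in $\cC$. So this measure is the image of
\begin{equation}\label{eq:flat}
c\,dx\,d\theta\quad\text{on }\cC\times\mathbb T
\end{equation}
under a real analytic map, where $\mathbb T$ is a torus.

The polynomial of Lemma \ref{lem:orbit} pulls back to a real analytic function on the connected set $\cC\times\mathbb T$. This function is not identically zero, since $m(X_1\cap X_2)>0$ by Step 2. Its zero set is therefore null, and $m(X_2\setminus X_1)=0$.

Finally, apply Lemma \ref{lem:slice} on $X_1\cap X_2$ to the invariant function $f(\lambda,\mu)$. Step 2 and \eqref{eq:flat} give the two sides of the theorem.
\end{proof}

\section{\large\textbf{Singular values of Hankel matrices of finite rank}}\label{sec:hankel}

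We use the standard parametrization of $\cM_N$ from linear systems theory.

\begin{result}\label{res:real}
\textbf{(Kronecker, Kalman; see \cite{Kai})} A matrix $H$ belongs to $\cM_N$ if and only if $h_k=CF^kQ$ for some $F\in\C^{N\times N}$, $C\in\C^{d\times N}$ and $Q\in\C^{N\times d}$ such that $F$ has spectral radius less than one,
\[
F^*F+C^*C=I\qquad\text{and}\qquad P:=\sum_{k\ge0}F^kQQ^*F^{*k}>0 .
\]
The triple is unique up to the free action $(F,C,Q)\mapsto(uFu^*,Cu^*,uQ)$ of the unitary group.
\end{result}

The matrix $H$ is the product of the column $(CF^k)_k$, which is an isometry, and the row $(F^kQ)_k$. Hence $\lambda$ is the spectrum of $P$. In the same way, $\mu$ is the spectrum of $FPF^*$.

\begin{proof}[Proof of Theorem \ref{thm:hankel}]
\textbf{Step 1: the surface measure.} Complete the isometry $W=\binom FC$ to a unitary matrix $(W,W_\perp)$. A tangent vector at $W$ has the form $\dot W=W\Omega+W_\perp X$, where $\Omega$ is skew-Hermitian and $X\in\C^{d\times N}$. The Haar measure is $dW=d\Omega\,dX$.

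Consider a variation with $\Omega=0$. Let $\xi_k$ be the derivative of $F^kQ$, and put $\eta_k=XF^kQ$. Then
\[
\binom{\xi_{k+1}}{\dot h_k}=(W,W_\perp)\binom{\xi_k}{\eta_k},\qquad\xi_0=\dot Q,\qquad\xi_k\to0 .
\]
Taking squared Hilbert--Schmidt norms and summing over $k$ gives
\[
\sum_k\|\dot h_k\|^2=\|\dot Q\|^2+\Tr XPX^* .
\]
So on $\{\Omega=0\}$ the surface element is $(\det P)^d\,dX\,dQ$.

A skew-Hermitian generator $K$ of the unitary action produces $\Omega=F^*KF-K$. This linear map has absolute determinant $\varrho=\prod_{i,j}(1-\bar z_iz_j)>0$, where the $z_i$ are the eigenvalues of $F$. It follows that
\begin{equation}\label{eq:vol}
\int_{\cM_N}f\,d\vol=c\int f\,(\det P)^d\,\varrho^{-1}\,dW\,dQ .
\end{equation}

\textbf{Step 2: a symmetric form.} The matrix $P$ is the unique solution of $P-FPF^*=QQ^*$, and the linear map on the left also has determinant $\varrho$. So the measure in \eqref{eq:vol} is a multiple of
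\[
(\det P)^d\,\delta(I-F^*F-C^*C)\,\delta(P-FPF^*-QQ^*)\,dF\,dC\,dQ\,dP .
\]
Put $Z=FP^{1/2}$ and $Y=CP^{1/2}$. Then $dF\,dC=(\det P)^{-N-d}\,dZ\,dY$, and the first delta function acquires the factor $(\det P)^N$. The determinants cancel, and we are left with
\begin{equation}\label{eq:sym}
\delta(P-Z^*Z-Y^*Y)\,\delta(P-ZZ^*-QQ^*)\,dZ\,dY\,dQ\,dP .
\end{equation}
Here $\mu$ is the spectrum of $ZZ^*$.

Let $\mathcal D$ be the set of all solutions of the two equations in \eqref{eq:sym} for which the $2N$ entries of $\lambda,\mu$ are distinct and positive. We check that $\mathcal D$ is the correct domain of integration.

First, on $\mathcal D$ the contraction $F=ZP^{-1/2}$ has spectral radius less than one. Suppose $Fu=\omega u$ with $|\omega|=1$. Then $F^*u=\bar\omega u$, and the equation for $P$ gives $Q^*u=0$ and $FPu=\omega Pu$. So this eigenspace contains an eigenvector of $P$ annihilated by $Q^*$. That gives a common entry of $\lambda$ and $\mu$.

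Second, almost every $(W,Q)$ in \eqref{eq:vol} gives a point of $\mathcal D$. The failure is an algebraic condition on the connected manifold of all pairs $(W,Q)$, and $\mathcal D$ is nonempty by Result \ref{res:rankone}(ii).

\textbf{Step 3: integration.} Write $Z=u_1D_\mu^{1/2}u_2^*$. Then $dZ=c\,\Delta(\mu)^2\,d\mu\,du_1\,du_2$, with Haar measures $du_j$; see Chapter 3 of \cite{For}. Consider the map
\[
(u,Q)\mapsto uD_\mu u^*+QQ^* .
\]
It is a submersion at the points of $\mathcal D$. Otherwise a nonzero Hermitian $K$ commutes with $uD_\mu u^*$ and satisfies $KQ=0$, which again gives a common entry of $\lambda$ and $\mu$.

Let $w(\lambda,\mu)$ be the volume of the set of rows $x^{(1)},\ldots,x^{(d-1)}$ that join $\lambda$ to $\mu$ as in Definition \ref{def:array}(ii). For $d=1$ it is the indicator of interlacing. Add the columns of $Q$ one at a time. By Result \ref{res:rankone}(ii), the spectrum of the image has density $c\,w(\lambda,\mu)\Delta(\lambda)/\Delta(\mu)$. Result \ref{res:weyl} then gives
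\[
\int\delta(P-uD_\mu u^*-QQ^*)\,du\,dQ=\frac{c\,w(\lambda,\mu)}{\Delta(\lambda)\Delta(\mu)} .
\]
The integral over $(u_2,Y)$ has the same value. The measures $dP$ and $dZ$ contribute $\Delta(\lambda)^2\Delta(\mu)^2$. So \eqref{eq:sym} is carried to $c\,w(\lambda,\mu)^2\,d\lambda\,d\mu$, which is the image of Lebesgue measure on $\cC^+$.
\end{proof}

\section{\large\textbf{LSD and local limit}}\label{sec:limit}

By Theorems \ref{thm:pencil} and \ref{thm:hankel}, the vector $\lambda$ is row $0$ of a random array in $\cC$ or $\cC^+$ whose law $\PP$ has density proportional to $\prod_ig(x^{(0)}_i)^p$. Let $L=pN+O(1)$ be the number of entries of the array.

We first read an array as a path in the graph of Definition \ref{def:limit}. Let $n_r(t)$ be the number of entries of row $r$ that are at most $t$. For $\cC^+$, subtract $|r|$ from this number. In both cases interlacing says that
\[
n_r(t)-n_{r'}(t)\in\{0,1\}\quad\text{for all $t$ and all neighbours with }|r'|=|r|+1 .
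\]
For $1\le r\le d$, call site $r$ occupied when $n_{r-1}-n_r=1$. For $\beta=2$ and $d<r\le2d$, call it occupied when $n_r=n_{r-1}$. As $t$ passes an entry of row $r$, the state makes move $r$.

Up to a null set, an array is thus a set of $L$ points together with a path of length $L$ between two prescribed states. The function
\begin{equation}\label{eq:h}
h=pn_0-\sum_{r\in\cR}n_r
\end{equation}
depends only on the state, and $0\le h\le b$, where $b=\sum_r|r|$. A closed path uses all moves equally often, and there is one of length $p$. So the graph has period $p$.

Let $\QQ$ be the law of the array whose density is proportional to the product of $g$ over all $L$ entries. Under $\QQ$, the points are an i.i.d. sample from $g$, and the path is independent of them and uniform. The maximal entropy walk gives equal probability to all paths with the same length and endpoints. Hence the uniform path is that walk conditioned on its endpoints. By the convergence theorem for periodic chains, the conditioning event has probability bounded away from zero.

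\begin{lemma}\label{lem:compare}
The density defining $\PP$ is integrable, and $d\PP/d\QQ\le e^{o(N)}$.
\end{lemma}

\begin{proof}
We have $d\PP/d\QQ=R/\mathbb E_\QQ R$, where
\[
R=\prod_{r\in\cR}\frac{\prod_ig(x_i^{(0)})}{\prod_ig(x_i^{(r)})}.
\]
This is a product of $b$ ratios $\prod g(x_i)/\prod g(y_j)$ between neighbouring rows $x$ and $y$. Let $\bar g=\sup g$, and let $g_{\min}$ be the least value of $g$ on the array.

In ensemble (P), match $y_j$ with $x_j$ if $y_j$ is at most the mode of $g$, and with $x_{j+1}$ otherwise. This matching is injective and does not increase $g$, so the ratio is at most $\bar g$. The same argument applied to $y$ and the interior entries of $x$ shows that the ratio is at least $g_{\min}^2/\bar g$.

In ensemble (H), we have $0\le\sum x_i-\sum y_i\le x_N$, so the ratio lies between $g_{\min}$ and $1$.

In both cases $(g_{\min}^2/\bar g)^b\le R\le\bar g^{\,b}$. Since $\int g|\log g|<\infty$, we have $\log g_{\min}=o(N)$ in $\QQ$-probability. Thus $\mathbb E_\QQ R\ge e^{-o(N)}$.
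\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) By \eqref{eq:h}, the distribution function of the ESD is within $O(1/N)$ of the empirical distribution function of all $L$ points. Under $\QQ$, the latter deviates from $G$ by more than $\varepsilon$ with exponentially small probability. Lemma \ref{lem:compare} transfers this to $\PP$, and the Borel--Cantelli lemma applies.

(ii) Fix a compact interval $I$ in the interior of the support of $g$, with $E$ in its interior. Condition on all entries outside $I$, including their rows. This fixes the number $\ell$ of entries in $I$ and the states at the two ends of $I$. By (i), $\ell/N\to p\int_Ig$ in probability.

Let $\QQ_I$ be the conditional law under $\QQ$. It consists of $\ell$ i.i.d. points with density proportional to $g$ on $I$, and an independent uniform path. Integration by parts shows that the conditional law under $\PP$ has $\QQ_I$-density proportional to
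\begin{equation}\label{eq:tilt}
\exp\Big(\int_I\log g\,dh\Big)=c\,\exp\Big(-\int_Ih(t)\,d\log g(t)\Big).
\end{equation}
The function $\log g$ is continuous and of bounded variation on $I$. So the last exponent is bounded uniformly in $\ell$.

Take $t<t'$ in the interior of $I$. Under $\QQ_I$, the numbers of points before $t$, between $t$ and $t'$, and after $t'$ all tend to infinity. The first two are asymptotically independent and uniform modulo $p$. By the convergence theorem for periodic chains, the states at $t$ and $t'$ are asymptotically independent and stationary. Therefore the exponent in \eqref{eq:tilt} has variance tending to zero. The two conditional laws are then at total variation distance $o(1)$, uniformly in the boundary states.

It remains to work under $\QQ_I$. After rescaling about $E$ by $Ng(E)$, the i.i.d. points converge to a Poisson process of rate $p$. Given the points in a bounded rescaled window, the number of points to its left is binomial. That number is far from $0$ and $\ell$, and asymptotically uniform modulo $p$. So the moves made in the window converge to those of the stationary walk, independently of the points. This proves (ii).

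(iii) Under $\QQ$, the values of $G$ at the ordered points have the law of $(T_j/T_{L+1})_{j\le L}$, where the $T_j$ are partial sums of independent standard exponential variables. Replacing $N/T_{L+1}$ by $1/p$ changes the average in \eqref{eq:conc} by at most $C|1-T_{L+1}/(pN)|$. This is small outside an event of exponentially small probability.

Since $h$ is bounded, the number of moves between two successive moves $0$ is bounded. The modified sum is therefore, up to boundary terms, a sum of translates of a bounded function of boundedly many consecutive moves and exponential variables. For a finite irreducible chain with i.i.d. marks, such sums obey the law of large numbers with exponentially small error probabilities. Move $0$ has frequency $1/p$, so the limit of the average is $\int\phi P_k$.

Conditioning the walk on its endpoints costs a constant factor, and passing to $\PP$ costs $e^{o(N)}$. This proves \eqref{eq:conc}. The statement conditional on $B$ follows from Markov's inequality after halving $c$.
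\end{proof}

\section{\large\textbf{Properties of the limit and repulsion for fixed $B$}}\label{sec:properties}

\begin{proof}[Proof of Theorem \ref{thm:properties}]
(i) By \eqref{eq:h}, the number of points of $\Xi_{\beta,d}$ in $[0,s]$ differs by a bounded amount from $1/p$ times a Poisson variable of mean $ps$. So the intensity is one, and the variance is $s/p+O(\sqrt s)$ as $s\to\infty$.

The density $P_k$ is a finite mixture of gamma densities of rate $p$. The shape is the number of moves after a move $0$, up to and including the $(k+1)$-th next move $0$. By interlacing, an interval containing $k+2$ entries of row $0$ contains at least $(k+2-|r|)_+$ entries of row $r$. So the shape is at least $\gamma_k+1$. An interlacing array with exactly these row lengths gives a path that attains this value, and every path has positive probability. Hence $P_k(s)\sim cs^{\gamma_k}$.

(ii) For $d=1$ the two moves alternate. For $d=2$ and $\beta=1$, each move $1$ is followed by moves $0$ and $2$ in either order, and then by move $1$ again. For $d=2$ and $\beta=2$, the pairs of moves $\{1,3\}$ and $\{0,2\}$ alternate, and each pair can be made in either order. The maximal entropy walk chooses all these orders independently and uniformly. This gives the stated description. In particular $P_0$ is the mixture, with weights $\frac14,\frac12,\frac14$, of the gamma densities of rate $p$ and shapes $p-1,p,p+1$.

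(iii) Identify the states with the standard basis of $\bigwedge^d\C^{2d}$. Define a unitary matrix $S$ by $Se_r=e_{r+1}$ for $r<2d$ and $Se_{2d}=(-1)^{d-1}e_1$. The operator $M$ that sums over all moves is the derivation induced by $S$. The sign $(-1)^{d-1}$ cancels the reordering of the factors in move $0$.

The eigenvalues of $S$ are the roots of $\omega^{2d}=(-1)^{d-1}$. Exactly $d$ of them have positive real part, and the others are their negatives. Write $\sum_+$ for the sum over the former. Then
\[
\Lambda=\sum\nolimits_+\omega=\frac1{\sin(\pi/2d)},\qquad\text{so that}\qquad \kappa=p/\Lambda .
\]
The wedge product $\Psi$ of the corresponding orthonormal eigenvectors is both the left and the right Perron vector of $M$.

Let $M_0$ be the operator of move $0$, and put $M_0(x)=e^{-\kappa xM}M_0e^{\kappa xM}$. By Definition \ref{def:limit}, the correlation function at $x_1<\cdots<x_m$ is
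\[
\kappa^m\langle\Psi,M_0(x_m)\cdots M_0(x_1)\Psi\rangle .
\]
In terms of creation and annihilation operators, $M_0=\psi^*(Se_{2d})\psi(e_{2d})$. Each unit eigenvector of $S$ has squared modulus $1/(2d)$ at $e_{2d}$. Wick's theorem for the Slater determinant $\Psi$ therefore gives $\det[K(x_i-x_j)]$, where
\[
K(x)=\frac\kappa{2d}\sum\nolimits_+\omega\,e^{-\kappa\omega|x|}.
\]
For $x\ge0$ this contraction comes from the occupied modes. For $x<0$ it comes from the empty modes $-\omega$, with the sign due to reordering. The Fourier transform of $K$ is
\[
\frac1{2d}\sum_{\omega^{2d}=(-1)^{d-1}}\frac{\omega}{\omega+it/\kappa}=\frac1{1+(t/\kappa)^{2d}} .
\]
Thus $K=K_d$. As $d\to\infty$, this symbol converges in $L^1$ to the indicator of $[-\pi,\pi]$. So $K_d(x)\to\sin(\pi x)/(\pi x)$ uniformly, and the processes converge in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
After a change of basis in $\F^d$, we may assume that $B\in\cB$. Put $m=k+2$ and $\nu=\gamma_k+2=\sum_r(m-|r|)_+$.

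\textbf{Upper bound.} Let $\mathcal E(B,s)$ be the set of $A\in\cH$ for which $(A,B)$ has at least $m$ eigenvalues in $[-s,s)$. This number of eigenvalues is $n_-(A-sB)-n_-(A+sB)$, where $n_-$ counts negative eigenvalues. Hence $\mathcal E(B,s)\subset\mathcal E(\widetilde B,2s)$ whenever $B\le2\widetilde B$.

Average over $\widetilde B$ in a small compact neighbourhood of $B$ in $\cB$, and apply Theorem \ref{thm:pencil}. For each $\alpha>0$ there are $\alpha',C>0$ such that
\[
\int_{\mathcal E(B,s)}e^{-\alpha\|A\|^2}dA\le C\int_{\cC}e^{-\alpha'|x^{(0)}|^2}\,
\mathbf 1\{x^{(0)}\text{ has $m$ entries in }[-2s,2s]\}\,dx .
\]
On the last event, at least $\nu$ entries of the array lie in $[-2s,2s]$, and every entry is at most $|x^{(0)}|$ in modulus. So the integral is $O(s^\nu)$.

If $A-EB\in\mathcal E(B,s)$, then $|E|\le1+C\|A\|$. The Gaussian density of $A$ is therefore at most $Ce^{-\alpha E^2}e^{-\alpha\|A-EB\|^2}$ on this set, for some $\alpha>0$. It follows that
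\[
\PP\big(A-EB\in\mathcal E(B,s)\big)\le Ce^{-\alpha E^2}s^\nu .
\]
Every closed interval of length $s$ lies in $[E-s,E+s)$ for some $E\in s\Z$. Summing over these $E$ gives the bound $Cs^{\nu-1}$.

\textbf{Lower bound.} We first show that the matrices in $\cH$ with kernel of dimension at least $m$ contain a real analytic submanifold $\mathcal Z$ of codimension $\nu$.

Suppose that $m\le d$. Then $\nu=m+\beta m(m-1)/2$, which is the codimension of this condition among all self-adjoint matrices. Take a direct sum of $d$ scalar Hankel forms, of which $m$ have a one-dimensional kernel and the rest are nonsingular. For a generic real $t$, the forms $u(t)^*Kv(t)$ with $K$ self-adjoint belong to $\cH$, and they restrict to all self-adjoint forms on the kernel. So $\cH$ meets the condition transversally at this point.

Suppose that $m>d$. Consider the forms
\[
A(u,v)=\sum_{j=1}^{N-m}\overline{\ell_j(u)}\,\ell_j(v),\qquad\ell_j(v)=w_j^*v(t_j),
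\]
where $t_j\in\R$ and $w_j\in\F^d$ is taken up to a scalar of modulus one. They belong to $\cH$, have rank at most $N-m$, and depend on $p(N-m)$ real parameters. By \eqref{eq:dim}, this number is $\dim\cH-\nu$.

Restrict to the open set on which the $t_j$ are distinct and the $\ell_j$ are independent on $\cP_{n-1}$. It is nonempty because $N-m<(n-1)d$. On this set, simultaneous diagonalization of $A(u,v)$ and $A(u,zv)$ on $\cP_{n-1}$ recovers the parameters up to order. A real analytic map with finite fibres is an immersion somewhere, which gives $\mathcal Z$.

The map $(A,E)\mapsto A+EB$ on $\mathcal Z\times\R$ also has finite fibres. So the matrices for which the pencil has an eigenvalue of multiplicity at least $m$ contain a submanifold of codimension $\nu-1$. By Weyl's perturbation inequality, every $A$ within distance $cs$ of it has $m$ eigenvalues in an interval of length $s$. The $cs$-neighbourhood of a fixed compact piece has Gaussian measure at least $c's^{\nu-1}$. Since $\nu-1=\gamma_k+1$, the proof is complete.
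\end{proof}

\end{document}
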